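# PIECEWISE CONSTANT BV COEFFICIENTS IN PLANAR OPTIMAL CONTROL: A FIRST ORDER LOWER BOUND, NEARLY ATTAINED ON RECTANGLES FOR MODERATE CONTRAST

Claude

*Autonomous unpublished manuscript*

**Key Words:** Control in the Coefficients, Total Variation, Order of Convergence.

**AMS Subject Classification:** 49M25, 49J20, 49Q20, 35J25.

**Abstract**

Casas, Kunisch and Pola showed that a diffusion coefficient, identified with a total variation penalty, can be approximated by piecewise constant functions on rectangular grids. We study how fast the optimal values converge in two dimensions. On every Lipschitz domain, for all bounds $0<a<b$ on the coefficient and every regularization parameter, we construct bounded data for which the error is at least $c/m$ on every grid with $m$ rows, wherever its nodes are placed. Conversely, if the domain is a rectangle and $b/a<3+2\sqrt2$, then for all square integrable data the error is $O(h^s)$ for every $s<1$, where $h$ is the mesh size. No structure of the optimal control is assumed. The proof shows that optimality prevents the energy of the state from concentrating near the jumps of the coefficient. The resulting estimate for the state fails for general coefficients of bounded variation.

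## 1 A problem of identification of a coefficient

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $0<a<b$, $\beta>0$ and $f,y_d\in L^2(\Omega)$. For $u$ in
$$K=\{u\in L^\infty(\Omega): a\le u\le b\}$$
let $y_u\in H^1_0(\Omega)$ solve $-\operatorname{div}(u\nabla y_u)=f$. Casas, Kunisch and Pola [7] consider
$$(\mathrm P)\qquad \min_{u\in K\cap BV(\Omega)}F(u)=J(u)+\beta\int_\Omega|\nabla u|,\qquad J(u)=\int_\Omega|y_u-y_d|^2dx,$$
where $\int_\Omega|\nabla u|=|\partial_1u|(\Omega)+|\partial_2u|(\Omega)$.

Divide the smallest coordinate rectangle containing $\Omega$ into $m_1$ columns and $m_2$ rows of arbitrary widths, the largest width being $h$. Let $V$ be the space of functions on $\Omega$ that are constant on each cell, and put
$$\mathcal E(V)=\min_{K\cap V}F-\min_{K\cap BV(\Omega)}F .$$
The results of [7] give the existence of solutions and the convergence $\mathcal E(V)\to0$ as $h\to0$, without an order. We ask how far this can be improved. The exponent
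$$\gamma=\frac4\pi\arctan\sqrt{a/b}\in(0,1)$$
will be used throughout. Note that $\gamma>1/2$ exactly when $b/a<3+2\sqrt2$. We prove the following.

- For all $\Omega,a,b,\beta$ there are fixed bounded data with $\mathcal E(V)\ge c/\min(m_1,m_2)$ for every grid (Theorem 3.1).
- If $\Omega$ is a rectangle and $b/a<3+2\sqrt2$, then $\mathcal E(V)\le C_sh^s$ for all data and all $s<1$ (Theorem 5.1). Under these two assumptions, the supremum of the orders valid for all data is therefore exactly one.
- The energy estimate behind Theorem 5.1 cannot hold with any exponent above $\gamma$ if only a bound on the variation of the control is known (Proposition 6.1).

We do not know whether $s=1$ is admissible, nor whether the restriction on $b/a$ is necessary.

For image denoising with bounded data, an error $O(h)$ in the cost follows from an interpolation that does not increase the variation, because the cost is Lipschitz continuous in $L^1$; see Nochetto and Salgado [14]. For $(\mathrm P)$, the usual substitute is higher integrability of $\nabla y_u$, as in Bonito, DeVore and Nochetto [6]. It gives an exponent depending on $b/a$ and is subject to the limitation of Proposition 6.1. The finite element analysis of $BV$ controls has mostly concerned one space dimension or smoothed problems; see Hafemeyer et al. [11] and the discussion in Cristinelli, Iglesias and Walter [8]. Optimality conditions for control in the coefficients with this kind of penalty are studied by Alalabi, Bociu and Manns [1]. We know of no earlier lower bound for $\mathcal E(V)$, and of no earlier estimate with every order below one at a fixed contrast.

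Several ideas come from elsewhere. The use of the sum and the difference of the state and the adjoint state in §3 is classical in optimal design; see Allaire [2]. The translation argument of Lemma 4.1 is that of Savaré [16]. Planar sets that near-minimize a crystalline perimeter are studied by Ambrosio, Novaga and Paolini [5]. Esposito and Fusco [9] use a bound on the contrast to make the bulk term subordinate to the perimeter in a two-phase energy minimization problem. Here the cost is of tracking type, the control may take a continuum of values, and its level lines may have corners.

## 2 States, level sets and cell averages

Let $u,\bar u\in K$, and write $\bar y=y_{\bar u}$, $d=u-\bar u$, $\xi=y_u-\bar y$. Let $\bar p\in H_0^1(\Omega)$ solve $-\operatorname{div}(\bar u\nabla\bar p)=2(\bar y-y_d)$. Subtracting the state equations and testing with $\xi$ and with $\bar p$, we get
$$\int_\Omega u|\nabla\xi|^2+\int_\Omega d\,\nabla\bar y\cdot\nabla\xi=0,\tag{1}$$
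$$J(u)-J(\bar u)=\int_\Omega\xi^2-\int_\Omega d\,\nabla(\bar y+\xi)\cdot\nabla\bar p.\tag{2}$$

We write $|x|_1=|x_1|+|x_2|$ and $P(E;A)=\int_A|\nabla\chi_E|$, so lengths in $P$ are measured with $|\cdot|_1$. The balls $B_r(x)$ and the $r$-neighborhoods $N_r(A)$ are Euclidean. For a set $E$ of locally finite perimeter, $\partial E$ means the support of $\nabla\chi_E$. For an oriented Lipschitz curve $\Gamma=(\Gamma_1,\Gamma_2)$, we denote by $[\Gamma]$ the image under $\Gamma$ of the vector measure $(-\dot\Gamma_2,\dot\Gamma_1)\,dt$. A function $w\in H^1$ is called *$u$-harmonic* if $\operatorname{div}(u\nabla w)=0$.

We shall use these known facts.

**Proposition 2.1**

*1) (Coarea formula, [4].) $\int_A|\nabla u|=\int_{\mathbb R}P(\{u>t\};A)\,dt$.*

*2) (Ambrosio et al. [3].) If $E\subset\mathbb R^2$ is bounded and has finite perimeter, there are countably many oriented rectifiable Jordan curves $\Gamma^i$ with $\nabla\chi_E=\sum_i[\Gamma^i]$, and there is no cancellation in this sum. Conversely, if $\Gamma$ is a closed Lipschitz curve, then $[\Gamma]=\nabla\omega$, where $\omega\in BV(\mathbb R^2)$ is its winding number.*

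*3) (Piccinini and Spagnolo [15].) If $u$ is a measurable scalar function with $a\le u\le b$, and $w$ is $u$-harmonic in $B_R$, then for $r\le R$*
$$\int_{B_r}|\nabla w|^2\le C(a,b)\,(r/R)^{2\gamma}\int_{B_R}|\nabla w|^2 .\tag{3}$$

*4) (See Kirisits, Setterqvist and Scherzer [13].) If $\Omega$ is a rectangle and $\Pi u\in V$ consists of the cell averages of $u$, then $\int_\Omega|\nabla\Pi u|\le\int_\Omega|\nabla u|$.*

Concerning 4), $\Pi$ is the product of two one dimensional averaging operators. Each is a contraction for the $L^1$ norm and for the one dimensional variation.

## 3 A lower bound for every grid

**Theorem 3.1** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $0<a<b$ and $\beta>0$. There exist $f,y_d\in L^\infty(\Omega)$ and $c>0$ such that every grid satisfies*
$$\mathcal E(V)\ge \frac{c}{\min(m_1,m_2)} .$$
*For these data, $(\mathrm P)$ has a solution equal to $a$ inside a smooth convex curve and to $b$ outside it.*

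*Proof:* Since $F$ need not be convex, we construct the data together with an inequality that proves global optimality.

*Step 1. The control.* After a translation, $0\in\Omega$. Take a closed convex $C^\infty$ curve $\Sigma$, symmetric in both axes and contained in a disc inside $\Omega$. We require that, for some $\ell>0$, its outward normal satisfies $\nu_i=0$ wherever $|x_i|\le\ell$. A small square with smoothed corners will do. Let $\bar u=a$ inside $\Sigma$ and $\bar u=b$ outside.

Let $\zeta$ be smooth, odd and nondecreasing, with $\zeta'(0)>0$ and $\zeta=1$ on $[\ell,\infty)$. The field $z_0=(\zeta(x_1),\zeta(x_2))$ satisfies $z_0\cdot\nu=|\nu|_1$ on $\Sigma$. Moreover $\operatorname{div}z_0\ge0$, with strict inequality on the axes.

*Step 2. Three auxiliary functions.* We construct $v,W\in C_0^\infty(\Omega)$ and $z\in C_0^\infty(\Omega)^2$, with $|z_1|,|z_2|\le1$, such that
$$W=0,\quad\partial_\nu W>0,\quad\partial_\nu v=0,\quad z=z_0\qquad\text{on }\Sigma,\tag{4}$$
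and such that
$$H:=\frac{|\nabla W|^2}{ab}-|\nabla v|^2-\beta\operatorname{div}z$$
is nonnegative inside $\Sigma$, nonpositive outside, and nonzero at the points near $\Sigma$ that are not on $\Sigma$.

Let $n$ be the signed distance to $\Sigma$, positive outside. Choose $v_0\in C^\infty(\Sigma)$ whose arc length derivative $v_0'$ vanishes only at the two points on the $x_1$-axis. Then
$$\mu=\big(ab\,((v_0')^2+\beta\operatorname{div}z_0)\big)^{1/2}$$
is smooth and positive on $\Sigma$. Extend $v_0$ and $\mu$ as constants along the normals, and set $W_0=\mu\,(n-An^2)$. The function $H_0$ formed from $v_0,W_0,z_0$ vanishes on $\Sigma$, where
$$\partial_nH_0=-\frac{4A\mu^2}{ab}-\partial_n\big(|\nabla v_0|^2+\beta\operatorname{div}z_0\big).$$
Fix $A$ so large that this is negative. For small $\eta>0$, we then have $nH_0<0$ and $\partial_nW_0>0$ on $\{0<|n|\le4\eta\}$.

Take smooth cutoff functions $\theta,\tilde\theta$ with values in $[0,1]$, supported in $(-3\eta,3\eta)$ and $(-4\eta,4\eta)$, and equal to one on $[-2\eta,2\eta]$ and $[-3\eta,3\eta]$, respectively. Let $\rho$ be smooth and nondecreasing, with $\rho=0$ on $(-\infty,\eta]$ and $\rho'\ge1$ on $[2\eta,3\eta]$. For $M>0$ put $z=\theta(n)z_0$ and
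$$\begin{aligned}
v&=\tilde\theta(n)\,(v_0+M\rho(n)),& W&=\theta(n)W_0&&\text{if }n\ge0,\\
v&=\theta(n)v_0,& W&=\tilde\theta(n)\,(W_0-M\rho(-n))&&\text{if }n\le0 .
\end{aligned}$$
We have $H\le H_0$ for $0\le n\le2\eta$, and $H\ge H_0$ for $-2\eta\le n\le0$. For $2\eta\le|n|\le3\eta$, the term in $M^2$ gives the required sign if $M$ is large. Finally, $H=-|\nabla v|^2$ for $n\ge3\eta$ and $H=|\nabla W|^2/(ab)$ for $n\le-3\eta$. Thus all the requirements hold.

*Step 3. The data and global optimality.* By (4), $w=W/\bar u$ belongs to $H^1_0(\Omega)$, $\bar u\nabla w=\nabla W$, and $\operatorname{div}(\bar u\nabla v)=\bar u\Delta v$. Define the bounded functions
$$f=-\bar u\Delta v-\Delta W,\qquad y_d=v+w+\tfrac12(\bar u\Delta v-\Delta W).$$
Then $\bar y=v+w$ and $\bar p=v-w$.

Let $u\in K\cap BV(\Omega)$ and $Y=y_u-v$. Adding (1) to (2) and completing the square gives
$$\begin{aligned}
J(u)-J(\bar u)&=\int_\Omega\Big(\xi^2+u|\nabla\xi|^2+2d\,\nabla\xi\cdot\nabla w+d\,(|\nabla w|^2-|\nabla v|^2)\Big)\\
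&=\int_\Omega\Big(\xi^2+u\Big|\nabla Y-\frac{\nabla W}{u}\Big|^2+\frac{d}{u\bar u}|\nabla W|^2-d\,|\nabla v|^2\Big).
\end{aligned}$$
Both for $\bar u=a$ and for $\bar u=b$,
$$\frac d{u\bar u}=\frac d{ab}+\frac{(u-a)(b-u)}{abu}.$$
Furthermore $\int_\Omega|\nabla u|\ge-\int_\Omega u\operatorname{div}z$, with equality for $\bar u$. Since $Hd\ge0$, we conclude that
$$F(u)-F(\bar u)\ge\int_\Omega D,\qquad D=u\Big|\nabla Y-\frac{\nabla W}u\Big|^2+\frac{(u-a)(b-u)}{abu}|\nabla W|^2+|H|\,|u-\bar u|.\tag{5}$$
Hence $\bar u$ solves $(\mathrm P)$.

*Step 4. The cost of one row.* Choose $x^0\in\Sigma$ with $\nu_1,\nu_2>0$. By Step 2, there is a rectangle $S=I'\times I$ centered at $x^0$, with $I$ much shorter than $I'$, such that:

- $\partial_2W\ge c$ on $S$;
- $\bar u=a$ and $H\ge c$ on the left third of $S$;
- $\bar u=b$ and $H\le-c$ on its right third.

Let $u\in K\cap V$ and $U=1/u$. Consider a horizontal strip $S'$ running across $S$, of height $\tau\le\tau_0$ and contained in a single row. There $U$ depends only on $x_1$. We claim that, for a small $\tau_0$ independent of $u$ and of the grid,
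$$\int_{S'}D\ge c\tau^2.\tag{6}$$

Put $U_0=(1/a+1/b)/2$ and slide a square of side $\tau$ along $S'$. Suppose first that the mean of $U$ over the square never equals $U_0$. By continuity it stays on one side of $U_0$. On one of the two end squares it therefore differs from $1/\bar u$ by at least $(1/a-1/b)/2$, and the last term of $D$ gives (6).

Otherwise the mean equals $U_0$ on a square $Q=(q_1,q_1+\tau)\times(q_2,q_2+\tau)$. The function
$$\varphi(x)=\sin\frac{\pi(x_2-q_2)}\tau\int_{q_1}^{x_1}(U-U_0)\,dt$$
belongs to $H_0^1(Q)$, and $\|\nabla\varphi\|_{L^2(Q)}\le C\|U-U_0\|_{L^2(Q)}$. Let $\sigma$ be the value of $\nabla W$ at the center of $Q$. Then
$$\int_Q(\partial_2Y\partial_1\varphi-\partial_1Y\partial_2\varphi)=0,\qquad
\int_QU(\sigma_2\partial_1\varphi-\sigma_1\partial_2\varphi)=\frac{2\sigma_2}\pi\int_Q(U-U_0)^2 .$$
We subtract these identities and use $\sigma_2\ge c$ and $|\nabla W-\sigma|\le C\tau$ to obtain
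$$\int_Q(U-U_0)^2\le C\int_Q|\nabla Y-U\sigma|^2\le C\int_QD+C\tau^4 .$$
On the other hand,
$$(U-U_0)^2+\frac{(u-a)(b-u)}{abu^2}=\frac14\Big(\frac1a-\frac1b\Big)^2 .$$
The second term on the left is at most $CD$. Integrating over $Q$ yields $c\tau^2\le C\int_QD+C\tau^4$, and (6) follows.

The rows cut $I$ into at most $m_2$ intervals. After subdividing those longer than $\tau_0$, we have at most $Cm_2$ intervals, of lengths $\tau_j$. By (5), (6) and the Cauchy–Schwarz inequality,
$$F(u)-F(\bar u)\ge c\sum_j\tau_j^2\ge \frac{c\,|I|^2}{Cm_2}.$$
The same argument applies to the columns. $\square$

## 4 Coefficients of least variation

This section treats the coefficients that will arise as limits of magnified optimal controls. We assume $\gamma>1/2$.

A set $E\subset\mathbb R^2$ of locally finite perimeter is called *minimal* if $P(E;B)\le P(E';B)$ whenever $B$ is a ball and $E\triangle E'\subset\subset B$. Any monotone staircase bounds a minimal set, so no smoothness of $\partial E$ can be expected. We rely on monotonicity instead.

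**Lemma 4.1** *Let $a\le u\le b$ be monotone in a direction $e$ in $B_{2r}$, and let $w$ be $u$-harmonic there. If a measurable set $N$ meets every line parallel to $e$ in length at most $\lambda r$, then for $0<s<1$*
$$\int_{N\cap B_r}|\nabla w|^2\le C(s,a,b)\,\lambda^s\int_{B_{2r}}|\nabla w|^2 .$$

*Proof:* We may assume that $r=|e|=1$, that the last integral equals one, and that $u$ is nondecreasing along $e$. Take $\phi\in C_0^\infty(B_{3/2})$ with $\phi=1$ on $B_1$, and put $w_\tau=w(\cdot+\tau e)$ for $0<\tau<1/4$. Testing the equation with $\phi^2(w_\tau-w)$ gives
$$\Big|\int\phi^2u\,\nabla w\cdot\nabla(w_\tau-w)\Big|\le C\tau .$$
Consequently
$$\begin{aligned}\int\phi^2u|\nabla(w_\tau-w)|^2&\le\int\phi^2u\,(|\nabla w_\tau|^2-|\nabla w|^2)+C\tau\\&=\int\big[(\phi^2u)(x-\tau e)-(\phi^2u)(x)\big]|\nabla w|^2dx+C\tau\le C\tau,\end{aligned}$$
where the last step uses $u(x-\tau e)\le u(x)$.

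Thus $G=\phi\nabla w$ satisfies $\|G(\cdot+\tau e)-G\|_{L^2}^2\le C\min(|\tau|,1)$ for all $\tau$. It follows that the squared $H^{s/2}(\mathbb R)$ norms of $G$ on the lines parallel to $e$ have integral at most $C$. We conclude by using $H^{s/2}(\mathbb R)\subset L^{2/(1-s)}(\mathbb R)$ and Hölder's inequality on each line. $\square$

**Lemma 4.2** *Let $u\in BV_{loc}(\mathbb R^2)$ with $a\le u\le b$, and let $E$ be a minimal set. Assume that, for almost every $t$, the set $\{u>t\}$ is minimal and either contains $E$ or is contained in it. If $w$ is $u$-harmonic in $B_{20}$, then for $0<s<1$ and $0<\lambda<1$*
$$\int_{B_1\cap N_\lambda(\partial E)}|\nabla w|^2\le C(s,a,b)\,\lambda^s\int_{B_{20}}|\nabla w|^2 .$$

*Proof:* *Step 1. Exchange of arcs.* Let $Q=(-10,10)^2$. For a minimal set $G$, Proposition 2.1 applied to $G\cap Q$ writes $\nabla\chi_G$ in $Q$ as a sum of oriented arcs without cancellation.

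Close a compact subarc with a segment, and subtract the winding number of the resulting curve from $\chi_G$. This replaces the subarc by its chord. By the coarea formula and minimality, the variation cannot decrease. Hence the $|\cdot|_1$-length of the subarc is the $|\cdot|_1$-distance between its ends. So both coordinates are monotone along every arc, there are no closed curves inside $Q$, and every arc ends on $\partial Q$. In particular the arcs are locally finite in $Q$, and their union is $\partial G\cap Q$.

Now let $G=\{u>t\}$ be as in the hypothesis. Since $E$ and $G$ are nested, they are the level sets of $\chi_E+\chi_G$. This function therefore has least variation under compactly supported perturbations. Take a subarc of $\partial E$ from $p$ to $p'$ and a subarc of $\partial G$ from $q$ to $q'$. Close them with the segments from $p'$ to $q$ and from $q'$ to $p$, and subtract the winding number from $\chi_E+\chi_G$. We obtain
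$$|p'-p|_1+|q'-q|_1\le|q'-p|_1+|p'-q|_1.\tag{7}$$

*Step 2. Regions where $u$ is monotone.* Each arc of $\partial E$ that meets $[-2,2]^2$ does so in a single subarc, and has length at least one in $(-3,3)^2$. Minimality gives $P(E;(-3,3)^2)\le24$. It is therefore enough to treat one such subarc $\Gamma$, going from $p$ to $p'$.

After reflections we may assume $p_i\le p_i'$. A reflection changes at most a common sign in the formulas for $\nabla\chi_G$, which is harmless. Put $I_i=[p_i,p_i']$, $R=I_1\times I_2$ and
$$O_2=\{x:\operatorname{dist}(x_2,I_2)<\operatorname{dist}(x_1,\mathbb R\setminus I_1)\}.$$
Define $O_1$ by exchanging the indices. Both sets are open, lie in $Q$, and contain the interior of $R$.

Consider a subarc of $\partial G$ from $q$ to $q'$ with $q_1,q_1'\in I_1$ and $q_1'\le q_1$. Let $L$ be the interval with ends $q_2,q_2'$. The first coordinates contribute $2(q_1-q_1')$ more to the left side of (7) than to the right side. By the triangle inequality, the second coordinates contribute at most $2\operatorname{dist}(L,I_2)$ more to the right side than to the left. Hence
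$$q_1-q_1'\le\operatorname{dist}(L,I_2).\tag{8}$$

Suppose that an arc of $\partial G$ with nonincreasing first coordinate passes through $x\in O_2$. By (8), any of its subarcs through $x$ that lies in $I_1\times\mathbb R$ has horizontal extent at most $\operatorname{dist}(x_2,I_2)$. By the definition of $O_2$, the arc never reaches the sides of this strip. It must then join the top and the bottom of $Q$, so its second coordinate passes through $I_2$. Applying (8) again, we find that the arc is vertical.

Thus every arc of $\partial G$ that meets $O_2$ has nondecreasing first coordinate. This means $\partial_2\chi_G\ge0$ in $O_2$. In the same way $\partial_1\chi_G\le0$ in $O_1$. Integrating in $t$, we see that $u$ is monotone in $x_2$ in $O_2$, monotone in $x_1$ in $O_1$, and monotone in the direction $(-1,1)$ in the interior of $R$.

*Step 3. Energy near the sides of $R$.* Write $\mathcal W(A)=\int_{A\cap B_{20}}|\nabla w|^2$ and normalize $\mathcal W(B_{20})=1$. We claim that
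$$\mathcal W(N_\delta(\partial R))\le C\delta^s\qquad(\delta>0).\tag{9}$$
By (3) and $2\gamma>1$, we have $\mathcal W(B_r(x))\le Cr$ for $x\in[-2,2]^2$.

Consider a horizontal side of $R$. Its points within $16\delta$ of its ends contribute at most $C\delta$. For each dyadic $r$ with $8\delta\le r\le2$, the points at distance between $r$ and $2r$ from the nearer end are covered by a bounded number of balls $B_{r/8}(x)$ centered at such points. Their $\delta$-neighborhood lies in the balls $B_{r/4}(x)$, and $B_{r/2}(x)\subset O_2$. By Lemma 4.1 they contribute at most $C(\delta/r)^sr$. Summing over $r$, and treating the vertical sides alike, proves (9).

*Step 4. Energy near $\Gamma$.* By (9), the points of $\Gamma$ within $16\lambda$ of $\partial R$ contribute at most $C\lambda^s$ to $\mathcal W(N_\lambda(\Gamma))$.

For each dyadic $\delta$ with $8\lambda\le\delta\le2$, take a maximal $\delta/8$-separated set $\{x^j\}$ among the points of $\Gamma$ at distance between $\delta$ and $2\delta$ from $\partial R$. The balls $B_{\delta/4}(x^j)$ cover the $\lambda$-neighborhood of these points. The doubled balls lie in $R\cap N_{3\delta}(\partial R)$ and have bounded overlap.

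The arc $\Gamma$ is a $1$-Lipschitz graph over the diagonal, so $N_\lambda(\Gamma)$ meets each line parallel to $(-1,1)$ in length at most $C\lambda$. Lemma 4.1 and (9) bound the contribution of the scale $\delta$ by $C(\lambda/\delta)^s\delta^s$. Altogether
$$\mathcal W(N_\lambda(\Gamma))\le C\lambda^s\log(2/\lambda).$$
Since $s<1$ is arbitrary, the lemma follows. $\square$

## 5 Order of convergence for Problem (P)

**Theorem 5.1** *Let $\Omega$ be a rectangle with sides parallel to the axes, $b/a<3+2\sqrt2$, $\beta>0$ and $f,y_d\in L^2(\Omega)$. Let $\bar u$ be any solution of $(\mathrm P)$. For every $0<s<1$ there is a constant $C$, independent of the grid, such that*
$$\int_\Omega|\nabla(y_{\Pi\bar u}-y_{\bar u})|^2\le Ch^s\qquad\text{and}\qquad 0\le\mathcal E(V)\le Ch^s.\tag{10}$$

*Proof:* Extend $\bar u$ to $\mathbb R^2$ by repeated even reflection in the sides of $\Omega$. Extend $\bar y$, $\bar p$ and their right hand sides by odd reflection. The equations then hold in $\mathbb R^2$. Let $y$ stand for either $\bar y$ or $\bar p$, and let $g\in L^2_{loc}$ be its right hand side. If $w$ is the $\bar u$-harmonic function in a ball $B_r$ with the boundary values of $y$, then
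$$\int_{B_r}|\nabla(y-w)|^2\le Cr^2\int_{B_r}g^2,\qquad\int_{B_r}|\nabla w|^2\le \frac ba\int_{B_r}|\nabla y|^2.\tag{11}$$

Fix $\alpha>0$ with $1+\alpha<2\gamma$. By (3) and (11), for concentric balls with $r\le R\le1$,
$$\int_{B_r}|\nabla y|^2\le C(r/R)^{2\gamma}\int_{B_R}|\nabla y|^2+CR^2.$$
The usual iteration (Giaquinta [10, Chapter III, Lemma 2.1]) gives
$$\int_{B_r(x)}\big(|\nabla\bar y|^2+|\nabla\bar p|^2\big)\le Cr^{1+\alpha}\qquad(x\in\mathbb R^2,\ r\le1).\tag{12}$$

*Step 1. The level sets are almost minimal.* By (1), (2) and the convexity of the variation, $\bar u$ minimizes
$$u\longmapsto\beta\int_\Omega|\nabla u|-\int_\Omega u\,\nabla\bar y\cdot\nabla\bar p$$
over $K\cap BV(\Omega)$. Compare $\bar u$ with the functions $a+(b-a)\chi_E$ and use the coarea formula. It follows that, for $t$ in a subset $T$ of full measure of $(a,b)$, the set $E_t=\{\bar u>t\}$ minimizes
$$E\longmapsto\beta P(E;\Omega)-\int_{E\cap\Omega}\nabla\bar y\cdot\nabla\bar p .$$
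The same holds in each reflected copy of $\Omega$, and $E_t$ has no perimeter on their sides. Adding the inequalities for these copies and using (12), we get a constant $\Lambda$ such that
$$P(E_t;B_r(x))\le P(E';B_r(x))+\Lambda r^{1+\alpha}\tag{13}$$
whenever $t\in T$, $r\le1$ and $E_t\triangle E'\subset\subset B_r(x)$.

There is an $r_0>0$ such that, for $t\in T$ and $r\le r_0$,
$$P(E_t;B_r(x))\le Cr\ \text{ for all }x,\qquad P(E_t;B_r(x))\ge r/2\ \text{ for }x\in\partial E_t.\tag{14}$$
The first inequality follows from (13) by removing a ball from $E_t$.

For the second, suppose that $P(E_t;B_r(x))<r/2$. By slicing, $\chi_{E_t}$ has constant trace on some circle about $x$ of radius between $r/2$ and $r$. Filling or emptying the corresponding disc in (13) gives $P(E_t;B_{r/2}(x))\le\Lambda r^{1+\alpha}<r/4$, if $r_0$ is small. Iterating, we get $P(E_t;B_\rho(x))=o(\rho)$. Thus $x$ is not in the reduced boundary. Since the reduced boundary is dense in $\partial E_t$, (14) follows.

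*Step 2. Decay over one range of scales.* Fix $s<s'<1$. We claim that there is a constant $C_0$ with the following property. For each $\lambda\in(0,1/4)$ there is an $r_\lambda>0$ such that
$$\int_{B_r(x)\cap N_{\lambda r}(\partial E_t)}|\nabla w|^2\le C_0\lambda^{s'}\int_{B_{20r}(x)}|\nabla w|^2\tag{15}$$
for all $t\in T$, $x\in\mathbb R^2$, $r\le r_\lambda$, and all $w$ that are $\bar u$-harmonic in $B_{20r}(x)$.

Take $C_0=2C(s',a,b)+1$, with the constant of Lemma 4.2. Suppose that (15) fails for a fixed $\lambda$ along $t_j$, $x^j$ and $r_j\to0$. Apply the change of variables $x\mapsto(x-x^j)/r_j$. We obtain coefficients $u_j$, sets $E^j$ and functions $w_j$, and we normalize $w_j$ to have mean zero and $\int_{B_{20}}|\nabla w_j|^2=1$.

By (14) and the coarea formula, along a subsequence $u_j\to u$ and $\chi_{E^j}\to\chi_E$ in $L^1_{loc}$ and almost everywhere. Also $\{u_j>t\}\to\{u>t\}$ locally in measure for almost every $t$.

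On each fixed ball, the error term in the rescaled inequality (13) is $O(r_j^\alpha)$. Glue a competitor for a limit set to the approximating sets along a circle on which the traces converge. Lower semicontinuity of the perimeter then shows that $E$ and almost all the sets $\{u>t\}$ are minimal. Each such $\{u>t\}$ contains $E$ or is contained in it, since one of these inclusions holds for infinitely many $j$.

If $\chi_E$ is constant near a point, the same gluing shows that the perimeters of $E^j$ tend to zero near that point. By (14), the point is not a limit of points of $\partial E^j$. Hence, for large $j$,
$$B_1\cap N_\lambda(\partial E^j)\subset N_{2\lambda}(\partial E).$$

We may also assume that $w_j\to w$ weakly in $H^1(B_{20})$. The limit is $u$-harmonic. Testing the equations with $\phi^2(w_j-w)$, where $\phi$ is a cutoff function, shows that $\nabla w_j\to\nabla w$ in $L^2(B_1)$. Lemma 4.2 now gives
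$$C_0\lambda^{s'}\le\int_{B_1\cap N_{2\lambda}(\partial E)}|\nabla w|^2\le C(s',a,b)(2\lambda)^{s'},$$
a contradiction. This proves (15).

*Step 3. Energy near a level line.* For $t\in T$ put
$$\mathcal W_t(r)=\int_{\Omega\cap N_r(\partial E_t)}|\nabla y|^2 .$$
Take a maximal $r/2$-separated set $\{x^j\}\subset\partial E_t$. The balls $B_r(x^j)$ cover $N_{\lambda r}(\partial E_t)$. The balls $B_{20r}(x^j)$ have bounded overlap and lie in $N_{20r}(\partial E_t)$.

Apply (11) in $B_{20r}(x^j)$, together with (15), for each $j$ such that $B_r(x^j)$ meets $\Omega$. By the reflection symmetry, for all sufficiently small $r$,
$$\mathcal W_t(\lambda r)\le C_1\lambda^{s'}\mathcal W_t(20r)+C_1r^2,$$
where $C_1$ does not depend on $\lambda$, $r$ or $t$.

Choose $\lambda$ so small that $C_1\lambda^{s'}\le\frac12(\lambda/20)^s$. Then $\Phi(r)=r^{-s}\mathcal W_t(r)$ satisfies $\Phi(\lambda r/20)\le\frac12\Phi(r)+C$ for small $r$. By iteration and the monotonicity of $\mathcal W_t$,
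$$\mathcal W_t(r)\le Cr^s\qquad(r>0,\ t\in T).\tag{16}$$

*Step 4. Conclusion.* On an open cell that does not meet $\partial E_t$, the function $\chi_{E_t}$ is constant. Since $\bar u=a+\int_a^b\chi_{E_t}dt$, the difference $d=\Pi\bar u-\bar u$ satisfies
$$|d|\le\int_a^b\chi_{N_{2h}(\partial E_t)}\,dt\qquad\text{a.e. in }\Omega.$$
By (16),
$$\int_\Omega|d|\,\big(|\nabla\bar y|^2+|\nabla\bar p|^2\big)\le Ch^s .\tag{17}$$
From (1) we get $a\|\nabla\xi\|_{L^2}\le\|d\,\nabla\bar y\|_{L^2}\le Ch^{s/2}$, which is the first estimate in (10).

Next, (2), (17) and the Cauchy–Schwarz and Poincaré inequalities give $J(\Pi\bar u)-J(\bar u)\le Ch^s$. Since $\Pi\bar u\in K\cap V$, part 4) of Proposition 2.1 yields the second estimate. $\square$

**Remark 5.2** On the unit square with the uniform grid of size $h$, and for $b/a<3+2\sqrt2$, the data of Theorem 3.1 satisfy $ch\le\mathcal E(V)\le C_sh^s$ for every $s<1$. No choice of the nodes, even one adapted to the solution, improves the order in terms of the number of rows.

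## 6 An example with controls that are not optimal

The first estimate in (10) fails on bounded subsets of $BV(\Omega)$ when $s$ is close to one, however small the contrast is.

**Proposition 6.1** *Let $\Omega=(-\frac12,\frac12)^2$ and $0<a<b$. There are $f\in L^\infty(\Omega)$ and $c,C>0$ with the following property. For every large even $m$ there is a $u\in K$ with $\int_\Omega|\nabla u|\le C$ such that, on the uniform grid with $h=1/m$,*
$$\int_\Omega|\nabla(y_u-y_{u'})|^2\ge c\,h^{\gamma}\qquad\text{for all }u'\in K\cap V .$$

*Proof:* Let $u_0=b$ in the first and third quadrants, and $u_0=a$ elsewhere. We use Kellogg's $u_0$-harmonic function $r^\gamma\Theta(\vartheta)$; see [12]. In polar coordinates,
$$\Theta(\vartheta)=\cos\big(\gamma(\vartheta-\tfrac\pi4)\big)\ \text{ on }[0,\tfrac\pi2],\qquad\Theta(\vartheta)=\sqrt{b/a}\,\sin\big(\gamma(\tfrac{3\pi}4-\vartheta)\big)\ \text{ on }[\tfrac\pi2,\pi],$$
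and $\Theta(\vartheta+\pi)=-\Theta(\vartheta)$. Let $y_0\in H_0^1(\Omega)$ be its product with a radial cutoff function equal to one near the origin. Then $f=-\operatorname{div}(u_0\nabla y_0)$ is bounded. Near the origin, $f=0$ and $|\nabla y_0|\ge\gamma r^{\gamma-1}$.

Consider the cells of the second quadrant contained in $B_{\sqrt h}(0)$. Their number is comparable to $1/h$. In each of them take the concentric square of side $h/3$, and let $A$ be the union of these squares. The function $u=u_0+(b-a)\chi_A$ has uniformly bounded variation, and
$$\int_A|\nabla y_0|^2\ge c\,h\cdot h^{\gamma-1}=c\,h^\gamma.$$
By (1), $\|\nabla(y_0-y_u)\|_{L^2(\Omega)}\le C\|\nabla y_u\|_{L^2(A)}$. Therefore $\int_A|\nabla y_u|^2\ge ch^\gamma$ as well.

On each of these cells $Q$, extension and scaling provide a $\varphi\in H^1_0(Q)$ with $\nabla\varphi=\nabla y_u$ on $A\cap Q$ and $\|\nabla\varphi\|_{L^2(Q)}\le C\|\nabla y_u\|_{L^2(A\cap Q)}$. For $u'\in K\cap V$, the state $y_{u'}$ is harmonic in $Q$. Hence
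$$(b-a)\int_{A\cap Q}|\nabla y_u|^2=-a\int_Q\nabla y_u\cdot\nabla\varphi=-a\int_Q\nabla(y_u-y_{u'})\cdot\nabla\varphi .$$
It follows that $\int_{A\cap Q}|\nabla y_u|^2\le C\int_Q|\nabla(y_u-y_{u'})|^2$. Summation over $Q$ completes the proof. $\square$
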